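# A Short Proof of Linear Convergence for the Continued Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crowder and Wolfe proved that the conjugate gradient method, applied with exact line searches and any initial direction to a positive definite quadratic of condition number $A$, multiplies the error in the function value by at most $[(A-1)/(A+1)]^2$ at each step after the first. This bound is obtained here by evaluating the function at two points whose gradients have equal length. Their three-variable example of merely linear convergence is extended to every ratio between 0 and 1, with a short verification. The same bound is shown to hold in the limit, from any downhill start, for twice continuously differentiable functions with bounded, uniformly positive definite Hessian.

## Introduction

The conjugate gradient method [1] minimizes a positive definite quadratic in $n$ variables in at most $n$ steps if its first direction is the negative gradient. Crowder and Wolfe [2] asked what happens when the first direction is arbitrary and the method is *continued*, that is, never restarted. They showed by an example that convergence may be only linear, and by a theorem that it is never slower than linear. Powell [3] later showed that every downhill start on such a function leads either to termination or to convergence that is only linear.

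Our main object is a simpler proof of the theorem of [2], with the same constant. We also treat the example. Finally, the abstract of [2] speaks of general nonlinear functions, although the proof there concerns quadratics. We prove the nonlinear statement when the Hessian is continuous, bounded, and uniformly positive definite. None of our proofs depends on a result from the references.

## The continued method

Let $Q$ be symmetric and positive definite, with least and greatest eigenvalues $\mu$ and $L$, and let $A=L/\mu$. After a translation and the subtraction of a constant, a quadratic with Hessian $Q$ is $f(x)=\frac12x^TQx$. Write $g_k=\nabla f(x_k)$. Starting from any $x_0$ and any $d_0\ne0$, the method forms

$$x_{k+1}=x_k+t_kd_k,\qquad\text{with } g_{k+1}^Td_k=0, \tag{1}$$

$$d_{k+1}=-g_{k+1}+s_kd_k,\qquad\text{with } d_{k+1}^TQd_k=0, \tag{2}$$

and stops if a gradient vanishes. Until then $g_{k+1}^Td_{k+1}=-|g_{k+1}|^2<0$, so no direction is zero and the conditions on the right determine $t_k$ and $s_k$ uniquely.

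For a nonquadratic function, the condition in (2) is replaced by

$$d_{k+1}^T(g_{k+1}-g_k)=0, \tag{3}$$

which gives formula (5) of [2] for $s_k$.

## The problem

The proof in [2] computes the decrease of $f$ in a conjugate gradient step and in a steepest descent step, and compares the two. It then quotes the rate of steepest descent, which is usually derived from the Kantorovich inequality.

The simplest complete proof we know is that of Knyazev and Lashuk [4], who build on Golub and Ye [5] and also allow variable preconditioning. Reduced to our setting, it has four parts:

1) The new gradient is orthogonal to the last two directions.

2) The new point therefore minimizes $f$ over a plane.

3) It is therefore at least as good as the trial point $x_k-2g_k/(\mu+L)$.

4) The error at the trial point is bounded by computing the operator norm of $I-2Q/(\mu+L)$ in the inner product defined by $Q$.

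We keep the first part and replace the other three by the expansion of a square, followed by the elementary eigenvalue bounds on a quadratic form. There is no second method to compare with, no step length to guess, and no operator norm or inverse matrix. Since the earlier proof is already short, the saving is more in ingredients than in lines.

Two ideas that we use have a history. That the orthogonality relations (6) below suffice for the rate was observed by de Klerk, Glineur, and Taylor [6], in a computer-assisted analysis of steepest descent on smooth, strongly convex functions. Comparing a quadratic form at the sum and the difference of orthogonal vectors is a familiar way to prove Wielandt's inequality, which has long been used to bound rates of iterative methods (see [7]). Our last step proves a special case of that inequality. The contribution here is to apply this device directly to two successive iterates.

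## Example: Any linear rate can occur

As in [2], we arrange that each step is a rotation followed by a contraction. We choose the rotation first, however, and build the function from it. Given $0<r<1$, let

$$\sigma=\sqrt{1-r^2},\qquad R=\begin{bmatrix} r&\sigma&0\\ 0&0&1\\ \sigma&-r&0\end{bmatrix},\qquad e=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$

The matrix $R$ is orthogonal, and $e^TR^je=r^j$ for $j=0,1,2$. Put $M=rR$. Then $M^TM=r^2I$, so $M-I$ is invertible and

$$f(x)=\tfrac12|Mx-x|^2$$

is a positive definite quadratic, with $Q=(M-I)^T(M-I)$. Define

$$d_k=M^ke,\qquad x_k=(M-I)^{-1}d_k.$$

Then $x_{k+1}=Mx_k=x_k+d_k$ and

$$g_{k+1}=(M^T-I)d_{k+1}=r^2d_k-d_{k+1}.$$

These are the recursions in (1) and (2), with $t_k=1$ and $s_k=r^2$. Since $d_{k+j}^Td_k=r^{2(k+j)}$ for $j=0,1,2$, the last formula gives

$$g_{k+1}^Td_k=0,\qquad g_{k+2}^Td_k=0.$$

The first equation is the condition in (1). The difference of the two is the condition in (2), because $g_{k+2}-g_{k+1}=Qd_{k+1}$. Thus the method started from $x_0,d_0$ generates exactly these vectors. As $f(x_k)=\frac12|d_k|^2=\frac12r^{2k}$, it never terminates, and

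$$f(x_{k+1})/f(x_k)=r^2\quad\text{for all }k.$$

The choice $r=3/5$ gives the ratio $9/25$ found in [2].

## Theorem: The rate is never worse than linear

*Let $f(x)=\frac12x^TQx$, with $Q$ positive definite of condition number $A$. For any $x_0$ and any $d_0\neq0$, each step of (1) and (2) with $k\ge1$ satisfies*

$$f(x_{k+1})\le\left(\frac{A-1}{A+1}\right)^2f(x_k), \tag{4}$$

*and lowers $f$ at least as much as a steepest descent step from $x_k$. If $d_0=-g_0$, this also holds for $k=0$.*

*Proof.* Every eigenvalue $\lambda$ of $Q$ satisfies $\mu\lambda\le\lambda^2\le L\lambda$, so $2\mu f(z)\le|Qz|^2\le2Lf(z)$ for all $z$. Hence

$$f(u)\le Af(v)\quad\text{whenever }|Qu|=|Qv|. \tag{5}$$

Let the step go from $x$ to $y=x+td$, with gradients $g=Qx$ and $h=Qy$. Here $d=-g+sc$, where $c$ is the preceding direction (take $c=0$ if $k=0$). By (1), $h$ is orthogonal to $d$. By (1) and (2), $h=g+tQd$ is also orthogonal to $c$. Since $g$ and $y-x$ are combinations of $c$ and $d$,

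$$h^Tg=0,\qquad h^Tx=h^Ty. \tag{6}$$

For (4) we may suppose $f(y)>0$. Put $r=\sqrt{f(y)/f(x)}$ and consider the two points $rx\pm y$. By the first relation in (6), their gradients $rg\pm h$ have equal length. By the second, $h^Tx=2f(y)$, so

$$f(rx\pm y)=r^2f(x)\pm r\,h^Tx+f(y)=2(1\pm r)f(y).$$

Thus (5) says that

$$1+r\le A(1-r),$$

or $r\le(A-1)/(A+1)$, which is (4).

The comparison with steepest descent, which was not needed above, follows from convexity and (6). For every $\tau$,

$$f(x-\tau g)\ge f(y)+h^T(x-\tau g-y)=f(y).\qquad\blacksquare$$

The steps covered are those of the two cases considered in [2]. An arbitrary first step has to be excluded, since $d_0$ may be orthogonal, or nearly orthogonal, to $g_0$.

## Extension: Uniformly convex functions

*Let $f$ be twice continuously differentiable on $\mathbb R^n$, with all eigenvalues of its Hessian in a fixed interval $[m,Km]$, $m>0$. Normalize $f$ so that its minimum is $f(0)=0$. If $g_0^Td_0<0$, the continued method with rule (3) satisfies*

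$$f(x_{k+1})\le(1-K^{-2})f(x_k)\qquad(k\ge1). \tag{7}$$

*If it does not terminate, and $A$ is the condition number of $Q=\nabla^2f(0)$, then*

$$\limsup_{k\to\infty}\frac{f(x_{k+1})}{f(x_k)}\le\left(\frac{A-1}{A+1}\right)^2. \tag{8}$$

The analysis under such hypotheses, by means of an averaged Hessian and a bound on $|d_k|/|g_k|$, goes back to Polak and Ribière [8] and Polyak [9]. Finer global estimates than (7) are given in [10].

*Proof.* Let $H_k$ be the average of the Hessian over the segment from $x_k$ to $x_{k+1}$, so that $g_{k+1}-g_k=t_kH_kd_k$. Every direction is downhill, so $t_k>0$. Thus (3) reads $d_{k+1}^TH_kd_k=0$, and determines $s_k$.

Fix $k\ge1$ and let $x,y,c,d$ be as in the preceding proof, with $g=\nabla f(x)$ and $h=\nabla f(y)$. From $g=sc-d$ and $d^TH_{k-1}c=0$ we get $d^TH_{k-1}d\le g^TH_{k-1}g$, whence $|d|^2\le K|g|^2$. Since $g^Td=-|g|^2$, Taylor's theorem gives

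$$f(y)\le\min_\tau\left[f(x)-\tau|g|^2+\tfrac12K^2m\tau^2|g|^2\right]=f(x)-\frac{|g|^2}{2K^2m}.$$

It also gives

$$0=f(0)\ge f(x)-g^Tx+\tfrac12m|x|^2\ge f(x)-\frac{|g|^2}{2m}.$$

Together these prove (7).

Now suppose the method does not terminate. We have $\frac12m|z|^2\le f(z)\le\frac12Km|z|^2$ and $|\nabla f(z)|\le Km|z|$ for all $z$. Hence $y$, $g$, and $d$ are $O(|x|)$, while (7) gives $x_k\to0$ and so $H_k\to Q$. The second relation of (6) still holds exactly, by (1). For the first, the equations $h^Td=g^Tc=d^TH_{k-1}c=0$ and $sc=g+d$ give

$$h^Tg=(h-g)^T(sc)=(y-x)^T(H_k-H_{k-1})(g+d)=o(|x|^2).$$

Choose a subsequence on which $f(y)/f(x)$ tends to its upper limit, and on which $x/|x|\to u$ and $y/|x|\to v$. Along it,

$$g/|x|\to Qu,\qquad h/|x|\to Qv,\qquad f(y)/f(x)\to v^TQv/u^TQu.$$

Therefore $u\ne0$ and $v$, with gradients $Qu$ and $Qv$, satisfy (6) for the quadratic $\frac12z^TQz$. The relations (6) were the only property of the two points used to obtain (4), so (8) follows. $\blacksquare$

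## Conclusion

On a positive definite quadratic, a conjugated step from $x$ to $y$ that multiplies $f$ by $r^2>0$ yields two points $rx\pm y$ with gradients of equal length and function values in the ratio $(1+r):(1-r)$. That ratio cannot exceed the condition number, and this is the bound of Crowder and Wolfe. The same bound holds in the limit for the uniformly convex functions considered above. The example shows that, with an arbitrary first direction, superlinear convergence can fail even for a quadratic in three variables.
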